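\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{con}[theo]{Condition}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Efficiency of every order for ergodic diffusions\\ sampled at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
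S\o rensen's conditions for rate optimality and efficiency of approximate martingale estimating functions are shown to be the first two members of an infinite sequence of explicit conditions. For a smooth elliptic ergodic diffusion in any dimension, observed with time step $\Delta_n$, the $m$th condition is necessary and sufficient for the estimator to lie within $O_P(\Delta_n^{m/2})$ standard errors of the exact maximum likelihood estimator. The limit distribution of the difference between the two estimators is found. For martingale estimating functions, the sampling scheme need only satisfy $\Delta_n\to0$ and $n\Delta_n\to\infty$. The theory gives the exact accuracy of estimating functions that are optimal in the sense of Godambe and Heyde. For a scalar diffusion and a regular base of $N$ functions, the distance to the maximum likelihood estimator is of order $\Delta_n^{(N-1)/2}/\sqrt n$, with an explicit Gaussian limit. The fractions of the information lost on the drift and diffusion parameters are of order $\Delta_n^N$ and $\Delta_n^{N-1}$. The number of base functions needed for a given order in dimension $d$ is also determined.
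\end{abstract}

\section{Introduction}

The likelihood function of a discretely observed diffusion can seldom be written down, so the likelihood equation is usually replaced by something simpler, often built from a few conditional moments. At high sampling frequencies many such replacements have the same limit distribution as the maximum likelihood estimator. That limit cannot tell them apart, and it does not say what is gained by using one more moment. This paper determines how far each of them is from the maximum likelihood estimator.

The model is the $d$-dimensional diffusion
\begin{equation}\label{sde}
dX_t=b(X_t;\theta)\,dt+\sigma(X_t;\beta)\,dW_t,\qquad v=\sigma\sigma^T,
\end{equation}
where $\theta=(\alpha,\beta)$, both $\alpha$ and $\beta$ are vectors, and the drift may depend on both. The data are $X_0,X_{\Delta_n},\dots,X_{n\Delta_n}$, and throughout
\[
\Delta_n\to0,\qquad n\Delta_n\to\infty .
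\]
The optimal rates are collected in $A_n=\diag(\sqrt{n\Delta_n}\,I,\sqrt n\,I)$; see Gobet (2002). A $G_n$-\emph{estimator} $\hat\theta_n$ is, with probability tending to one, a zero of
\begin{equation}\label{G}
G_n(\theta)=\sum_{i=1}^n g(\Delta_n,X_{i\Delta_n},X_{(i-1)\Delta_n};\theta),
\end{equation}
where $g=(g^\alpha,g^\beta)$ is partitioned like $\theta$. The maximum likelihood estimator is denoted by $\tilde\theta_n$.

Our starting point is S\o rensen (2024). There $X$, $\alpha$ and $\beta$ are scalar, the drift does not involve $\beta$, and $g(\Delta,y,x;\theta)$ has conditional mean of order $\Delta^\kappa$. Unless $G_n$ is a martingale, it is assumed that $n\Delta_n^{2\kappa-2}\to0$. Theorem 3.2 of that paper gives the rates $A_n$ under Jacobsen's condition
\begin{equation}\label{jac}
\partial_yg^\beta(0,x,x;\theta)=0
\end{equation}
together with the side condition
\begin{equation}\label{side}
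\partial_\alpha\partial_y^2g^\beta(0,x,x;\theta)=0 .
\end{equation}
Its Theorem 4.1 gives efficiency when (\ref{jac}) holds and
\begin{equation}\label{eff}
\partial_yg^\alpha(0,x,x;\theta)=\partial_\alpha b/v,\qquad
\partial_y^2g^\beta(0,x,x;\theta)=\partial_\beta v/v^2 .
\end{equation}
Its Theorem 4.4 shows that (\ref{jac}) and (\ref{eff}) are satisfied by the optimal estimating function of Godambe and Heyde (1987) for a non-degenerate base of two or more functions. The conditions originate in the work of Jacobsen (2001, 2002) on small $\Delta$-optimality.

To go further, put $\e=\sqrt\Delta$ and $z=(y-x)/\e$, and let $p(\Delta,y,x;\theta)$ be the transition density. Expand the estimating function and the score in powers of $\e$ with $z$ fixed:
\[
\psi=\begin{pmatrix}g^\alpha/\e\\ g^\beta/\e^2\end{pmatrix}\sim\sum_{k\ge0}\e^k\psi_k(z,x;\theta),\qquad
s=\begin{pmatrix}\e^{-1}\partial_\alpha\log p\\ \partial_\beta\log p\end{pmatrix}\sim\sum_{k\ge0}\e^ks_k(z,x;\theta).
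\]
The $s_k$ are polynomials in $z$, computed from derivatives of $b$ and $v$ by a recursion. Condition (\ref{jac}) says exactly that no negative power of $\e$ occurs in $\psi$. Our condition for \emph{efficiency of order $m$} is the following.

\begin{con}[$E_m$]\label{Em}
There are matrices $M_0(\theta),\dots,M_{m-1}(\theta)$ such that
\[
\psi_k(z,x;\theta)=\sum_{j=0}^kM_j(\theta)\,s_{k-j}(z,x;\theta),\qquad k=0,\dots,m-1,
\]
for all $z$, $x$ and $\theta$.
\end{con}

Condition $E_0$ is empty, and $E_1$ is (\ref{eff}) up to normalization. We prove that $E_m$ is necessary and sufficient for
\[
A_n(\hat\theta_n-\tilde\theta_n)=O_P(\Delta_n^{m/2}),
\]
and we find the limit distribution of $\Delta_n^{-m/2}A_n(\hat\theta_n-\tilde\theta_n)$. The limit theorem for $m=0$ already gives the limit distributions in S\o rensen's Theorems 3.2 and 4.1, in any dimension and without (\ref{side}). For a scalar diffusion and the Godambe--Heyde optimal estimating function with a regular base of $N\ge2$ functions, we obtain
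\[
\sqrt n\,\Delta_n^{-(N-1)/2}(\hat\theta_n-\tilde\theta_n)\tod\mathcal N(0,S^{-1}\Omega S^{-T})
\]
with explicit matrices $S$ and $\Omega$. Each further base function thus gains a factor $\sqrt{\Delta_n}$, however slowly $\Delta_n$ decreases.

Statements of every order need more regularity than S\o rensen assumes. We work with infinitely differentiable elliptic coefficients on $\R^d$. The removal of (\ref{side}) is also proved under the original assumptions.

Comparing estimators through the order of their difference is an idea developed by Robinson (1988). For diffusions, comparisons with $\tilde\theta_n$ have been made for estimators that maximize an expansion of the transition density, such as those of A\"\i t-Sahalia (2002, 2008) and Li (2013). Chang and Chen (2011) give upper bounds in the scalar case. For multivariate diffusions and polynomially decreasing $\Delta_n$, Nguyen (2026) proves asymptotic normality of $\tilde\theta_n$, shows that $A_n(\hat\theta_n-\tilde\theta_n)\to0$ for such estimators, and finds their leading bias. For a given estimating function, A\"\i t-Sahalia and Mykland (2004) expand the asymptotic bias and variance in the sampling interval. Ning and Shimizu (2026) show that a linear estimating function for the drift of the CKLS model loses information of order $\Delta_n$ per unit time. We know of no earlier characterization of efficiency beyond the first order, and of no earlier result on how the order depends on the base.

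Section 2 contains the assumptions, the expansion of the score and some examples. The general limit theorem and the characterization are in Section 3. Section 4 treats Godambe--Heyde optimal estimating functions. All proofs are in Section 5.

\section{Model, conditions and notation}

The parameter set $\Theta\subseteq\R^{d_\theta}$ is open and convex, and $\theta_0$ is the true value. Under $P_\theta$ the process solves (\ref{sde}), with the same initial law for all $\theta$. This may be the invariant law under $\theta_0$. Stochastic limits refer to $P_{\theta_0}$. The estimator $\tilde\theta_n$ is a measurable maximizer of
\[
\mathcal L_n(\theta)=\prod_{i=1}^np(\Delta_n,X_{i\Delta_n},X_{(i-1)\Delta_n};\theta)
\]
over any fixed compact subset of $\Theta$ with $\theta_0$ in its interior. We take $\Delta\le1$, write $A:B=\tr(A^TB)$, and put
\[
D_\e=\diag(\e I,I),\qquad H_\e=\diag(\e I,\e^2I).
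\]

\begin{defi}
The class $\cP$ consists of the $C^\infty$ functions of $(\e,z,x,\theta)\in[0,1]\times\R^d\times\R^d\times\Theta$, or of some of these variables, for which every partial derivative of order $\ge0$ has a bound $C(1+|x|+|z|)^C$, uniformly in $\e$ and for $\theta$ in compact sets. The $k$th Taylor coefficient of $F$ at $\e=0$ is denoted by $F_k$. A function $g(\Delta,y,x;\theta)$ is called \emph{smooth} if it has the same properties with $(\Delta,y)$ in place of $(\e,z)$.
\end{defi}

By Taylor's formula, if $F\in\cP$ and $F_0=\dots=F_{k-1}=0$, then $F\in\e^k\cP$.

\begin{con}\label{model}
For all $\theta_0\in\Theta$ and all compact $K\subset\Theta$ the following holds.
\begin{itemize}
\item[(1)] $b,\sigma,v^{-1}\in\cP$, and $\partial_xb$ and $\partial_x\sigma$ are bounded on $\R^d\times K$.
\item[(2)] There is an invariant probability measure $\mu=\mu_{\theta_0}$, and $t^{-1}\int_0^t\phi(X_u)du\to\int\phi\,d\mu$ in probability for bounded continuous $\phi$. Moreover, $\sup_{\theta\in K}\sup_tE_\theta|X_t|^r<\infty$ for all $r\ge1$.
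\item[(3)] $v(\cdot;\beta)=v(\cdot;\beta_0)$ only if $\beta=\beta_0$, and $b(\cdot;\alpha,\beta_0)=b(\cdot;\theta_0)$ only if $\alpha=\alpha_0$. The matrix $\cI=\diag(\cI_\alpha,\cI_\beta)$ is invertible, where, at $\theta_0$,
\[
(\cI_\alpha)_{il}=\int\partial_{\alpha_i}b^Tv^{-1}\partial_{\alpha_l}b\,d\mu,\qquad
(\cI_\beta)_{il}=\tfrac12\int\tr(v^{-1}\partial_{\beta_i}v\,v^{-1}\partial_{\beta_l}v)\,d\mu .
\]
\end{itemize}
\end{con}

Let $q(\e,z,x;\theta)=\e^dp(\e^2,x+\e z,x;\theta)$ be the density of the scaled increment, and let $\ell=\log q$. Then $s=D_\e^{-1}\partial_\theta\ell$. We write $\bar F=\int Fq\,dz$ and $\|F\|_r=(\int|F|^rq\,dz)^{1/r}$, with the same $\theta$ in $F$ and $q$. The notation $A\lesssim B$ means $A\le C(1+|x|)^CB$, uniformly in $\e$ and for $\theta$ in compact sets.

Put $\tilde b_i=\sum_l\partial_{x_l}v_{il}-b_i$ and $\tilde c=\frac12\sum_{i,l}\partial_{x_i}\partial_{x_l}v_{il}-\operatorname{div}b$. Kolmogorov's forward equation then reads
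\begin{equation}\label{forward}
\e\partial_\e\ell-z\cdot\nabla\ell-d=v:(\nabla^2\ell+\nabla\ell\,\nabla\ell^T)+2\e\,\tilde b\cdot\nabla\ell+2\e^2\tilde c,
\end{equation}
where $\nabla$ acts on $z$, and $v,\tilde b,\tilde c$ are evaluated at $x+\e z$. The coefficients in the next lemma are a rearrangement of those of A\"\i t-Sahalia (2008); for $d=1$ see also Dacunha-Castelle and Florens-Zmirou (1986). The bound (b) is what lets us use them without any condition on the speed of $\Delta_n$.

\begin{lem}\label{score}
Under Condition \ref{model}, $q$ extends to a positive $C^\infty$ function for $\e\in[0,1]$, and $q_0$ is the $\mathcal N(0,v(x;\beta))$ density.
\begin{itemize}
\item[(a)] Each $\ell_k$ is a polynomial in $z$ with coefficients in $\cP$, of degree at most $k+2$ and with the parity of $k$. The degree of $\partial_\alpha\ell_k$ is at most $k$. For $k\ge1$, $\ell_k$ is determined by equating powers of $\e$ in (\ref{forward}).
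\item[(b)] Let $s_k=(\partial_\alpha\ell_{k+1},\partial_\beta\ell_k)$. For all $L\ge0$, $r\ge1$ and $|a|\le1$,
\[
\Big\|\partial_\theta^a\Big(s-\sum_{k<L}\e^ks_k\Big)\Big\|_r\lesssim\e^L .
\]
The coordinates of $s_0$ are $\partial_{\alpha_i}b^Tv^{-1}z$ and $\frac12(v^{-1}\partial_{\beta_l}v\,v^{-1}):(zz^T-v)$.
\item[(c)] Define formal power series $\Phi_j$ and $\Psi_j$ in $w=y-x$, with coefficients depending on $(x,\theta)$, by
\[
\sum_k\e^{k+2}\ell_k(w/\e)=\sum_{j\ge0}\Delta^j\Phi_j(w),\qquad
\Psi_j=(\partial_\alpha\Phi_{j+1},\partial_\beta\Phi_j).
\]
Then $H_\e\sum_k\e^ks_k(w/\e)=\sum_j\Delta^j\Psi_j(w)$. If $d=1$ and $\zeta(x)=\int_0^xv^{-1/2}$, then, as Taylor series at $y=x$,
\[
\Phi_0=-\tfrac12[\zeta(y)-\zeta(x)]^2,\qquad
\Phi_1=\int_x^y\frac bv-\tfrac34\log v(y)+\tfrac14\log v(x)-\tfrac12\log2\pi .
\]
\end{itemize}
\end{lem}

We write $\av{F}=\iint F\,q_0(z,x;\theta_0)\,dz\,\mu(dx)$, where $F$ is evaluated at $\theta_0$ unless another parameter value is displayed. Thus $\cI=\av{s_0s_0^T}$.

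\begin{con}\label{ef}
The function $\psi(\e,z,x;\theta)=H_\e^{-1}g(\e^2,x+\e z,x;\theta)$ belongs to $\cP$. The matrix $J=\av{\psi_0s_0^T}$ is invertible for every $\theta_0$. There are an integer $\lambda\ge1$ and an $h\in\cP$ with $\bar\psi=\e^\lambda h$.
\end{con}

If $\bar\psi=0$, then $G_n$ is a martingale estimating function. In that case we set $h=0$ and $\lambda=\infty$, so that all conditions on $n\Delta_n^{\lambda-m}$ below hold with limit zero.

\subsection{Examples}

Let $g$ be smooth with conditional mean $O(\Delta^\kappa)$ for an integer $\kappa\ge2$. Then $g(0,x,x;\theta)=0$, so $\psi\in\cP$ if and only if (\ref{jac}) holds, and we can take $\lambda=2\kappa-2$. In the scalar case
\begin{equation}\label{psi0}
\psi_0=\big(\partial_yg^\alpha\,z,\ \tfrac12\partial_y^2g^\beta\,(z^2-v)\big),
\end{equation}
with the derivatives taken at $(0,x,x;\theta)$. The matrix $J$ is diagonal, and $E_1$ says that (\ref{eff}) holds up to factors depending only on $\theta$.

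Condition \ref{ef} does not require $g$ itself to be smooth. Every $F\in\cP$ gives a martingale estimating function $\psi=F-\bar F$. For instance, $F=e^{-|z|^2}s_0$ downweights large increments, and the corresponding $g$ is singular at $\Delta=0$.

The explicit function $\psi=\sum_{k<L}\e^ks_k$, $L\ge1$, satisfies $E_L$, and Condition \ref{ef} holds with $\lambda=L$.

\section{Optimal rate and efficiency of higher order}

When $E_m$ holds, define
\[
\delta_m=\psi_m-\sum_{j<m}M_js_{m-j},\qquad
\rho_m=\delta_m-\av{\delta_ms_0^T}\,\cI^{-1}s_0 .
\]
Thus $\rho_m$ is the part of the first unmatched coefficient that is orthogonal to the limiting score.

\begin{theo}\label{main}
Assume Conditions \ref{model} and \ref{ef}. Let $E_m$ hold for some $m\ge0$, and suppose $(n\Delta_n^{\lambda-m})^{1/2}\to c\in[0,\infty)$. Then a consistent $G_n$-estimator $\hat\theta_n$ exists, any two of them agree with probability tending to one, and
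\begin{equation}\label{limit}
\begin{pmatrix}A_n(\tilde\theta_n-\theta_0)\\[1mm] \Delta_n^{-m/2}A_n(\hat\theta_n-\tilde\theta_n)\end{pmatrix}
\tod\mathcal N\left(\begin{pmatrix}0\\ cJ^{-1}\av{h_0}\end{pmatrix},
\begin{pmatrix}\cI^{-1}&0\\0&J^{-1}\av{\rho_m\rho_m^T}J^{-T}\end{pmatrix}\right).
\end{equation}
For a martingale estimating function this holds with $c=0$ whenever $\Delta_n\to0$ and $n\Delta_n\to\infty$.
\end{theo}

Take $m=0$ and $c=0$ and add the two components. This gives
\[
A_n(\hat\theta_n-\theta_0)\tod\mathcal N\big(0,J^{-1}\av{\psi_0\psi_0^T}J^{-T}\big).
\]
For smooth $g$ the sampling condition is then $n\Delta_n^{2\kappa-2}\to0$, and by (\ref{psi0}) the limit is that of Theorem 3.2 in S\o rensen (2024). The covariance equals $\cI^{-1}$ for every $\theta_0$ if and only if $E_1$ holds. The case $c>0$ shows that a centred limit cannot be had under a weaker sampling condition when $\av{h_0}\ne0$.

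The next theorem shows that $E_m$ is necessary, and puts it in the form of (\ref{jac}) and (\ref{eff}). Multiplying $g$ by an invertible matrix depending only on $(\Delta,\theta)$ does not change the estimator.

\begin{theo}\label{char}
Assume Conditions \ref{model} and \ref{ef}, let $m\ge1$, and suppose $n\Delta_n^{\lambda-m}\to0$. For consistent $G_n$-estimators the following are equivalent.
\begin{itemize}
\item[(i)] $E_m$ holds.
\item[(ii)] $A_n(\hat\theta_n-\tilde\theta_n)=O_P(\Delta_n^{m/2})$ for every $\theta_0\in\Theta$.
\item[(iii)] $A_n(\hat\theta_n-\tilde\theta_n)=o_P(\Delta_n^{(m-1)/2})$ for every $\theta_0\in\Theta$.
\end{itemize}
If $g$ is smooth, they are also equivalent to the following.
\begin{itemize}
\item[(iv)] There is a matrix $B(\Delta,\theta)$, polynomial in $\Delta$, $C^\infty$ in $\theta$ and invertible at $\Delta=0$, such that
\begin{equation}\label{jets}
\partial_\Delta^j\partial_y^a(Bg)(0,x,x;\theta)=j!\,\partial_w^a\Psi_j(0),\qquad |a|\ge1,
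\end{equation}
holds in the $\alpha$-coordinates for $|a|+2j\le m$, and in the $\beta$-coordinates for $|a|+2j\le m+1$.
\end{itemize}
\end{theo}

\begin{ex}
Let $d=1$ and $B=I$. By Lemma \ref{score}(c), the equations (\ref{jets}) for $m=1$ are (\ref{jac}) and (\ref{eff}). Efficiency of order two requires three more equations at $(0,x,x;\theta)$:
\[
\partial_y^2g^\alpha=\partial_x\frac{\partial_\alpha b}{v},\qquad
\partial_y^3g^\beta=\frac32\,\partial_x\frac{\partial_\beta v}{v^2},\qquad
\partial_\Delta\partial_yg^\beta=\partial_\beta\frac{4b-3\partial_xv}{4v}.
\]
\end{ex}

The absence of (\ref{side}) from Theorem \ref{main} is not due to our stronger regularity assumptions.

\begin{prop}\label{noside}
Theorem 3.2 of S\o rensen (2024), which allows finitely differentiable coefficients on an arbitrary interval, remains true when (\ref{side}) is deleted from its hypotheses.
\end{prop}

\section{Optimal estimating functions}

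Let $f=(f_1,\dots,f_N)^T$ be a base of functions of $(y;\theta)$, and let $\pi_\Delta f(x)=E_\theta(f(X_\Delta;\theta)\,|\,X_0=x)$. In our normalization, the Godambe--Heyde optimal estimating function is
\[
g^*=\diag(I,\Delta I)\,A^*(x,\Delta;\theta)\,[f(y;\theta)-\pi_\Delta f(x)],
\]
where $A^*$ solves
\begin{equation}\label{GH}
A^*\Cov_\theta(f(X_\Delta;\theta)\,|\,X_0=x)=\partial_\theta\pi_\Delta f^T-\pi_\Delta\partial_\theta f^T .
\end{equation}
The right hand side equals $\int\partial_\theta p\,f^Tdy$. Hence $A^*(f-\pi_\Delta f)$ is the conditional $L^2$-projection of the score onto the span of $1,f_1,\dots,f_N$, as is well known (Heyde, 1997).

\begin{con}\label{base}
$f\in\cP$ and $N=\binom{d+\nu}{d}-1$ for an integer $\nu\ge2$. The $N\times N$ matrix $V(x;\theta)$ with entries $\partial_x^af_i(x;\theta)/a!$, where $1\le i\le N$ and $1\le|a|\le\nu$, has an inverse in $\cP$.
\end{con}

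The monomials of degrees $1,\dots,\nu$ always satisfy this condition. For $d=1$ we have $N=\nu$, and $\det V$ is a multiple of the Wronskian of $f_1',\dots,f_N'$. For $\nu=2$ we have $N=d(d+3)/2$, the critical dimension of Jacobsen (2002).

The coordinates of $e(w)=V^{-1}[f(x+w)-f(x)]$ satisfy $e_a(w)=w^a+O(|w|^{\nu+1})$. For a function or formal series $\Psi(w)$, put
\[
\cR\Psi(w)=\Psi(w)-\Psi(0)-\sum_{1\le|a|\le\nu}\frac{\partial^a\Psi(0)}{a!}\,e_a(w).
\]
This is the part of $\Psi$ that the base does not reproduce. It has no terms of degree $\le\nu$.

Let $j\ge0$ be an integer such that $\cR\Psi_i=0$ for all $i<j$ and all $(x,\theta)$. The choice $j=0$ is always allowed. Let $T(x)$ be the $d_\theta\times d^{\nu+1}$ matrix of partial derivatives of order $\nu+1$ of $\cR\Psi_j$ at $w=0$. Define, at $\theta_0$,
\[
\tau=\nu+2j,\qquad
\Omega=\frac1{(\nu+1)!}\int T\,v^{\otimes(\nu+1)}\,T^Td\mu,\qquad
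S=\begin{pmatrix}\cI_\alpha&\mathcal C\\0&\cI_\beta\end{pmatrix},
\]
where
\[
\mathcal C_{il}=\int\big[\partial_{\beta_l}b\cdot\nabla\Psi_0^{\alpha_i}(0)+\tfrac12\partial_{\beta_l}v:\nabla^2\Psi_0^{\alpha_i}(0)\big]d\mu .
\]
Finally, let $\cF(\Delta)$ and $\cF_f(\Delta)$ be the covariance matrices of $\partial_\theta\log p(\Delta,X_\Delta,X_0;\theta_0)$ and of its projection when $X_0\sim\mu$. They are the Fisher information and the Godambe information per observation.

\begin{theo}\label{opt}
Assume Conditions \ref{model} and \ref{base}. Then $g^*$ satisfies Condition \ref{ef} and $E_{\tau-1}$, and the following holds.
\begin{itemize}
\item[(a)] Whenever $\Delta_n\to0$ and $n\Delta_n\to\infty$, a consistent estimator obtained from $g^*$ satisfies
\begin{equation}\label{optlimit}
\sqrt n\,\Delta_n^{-(\tau-1)/2}(\hat\theta_n-\tilde\theta_n)\tod\mathcal N(0,S^{-1}\Omega S^{-T}).
\end{equation}
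The left hand side is asymptotically independent of $A_n(\tilde\theta_n-\theta_0)$.
\item[(b)] The same is true for any $g$ such that $g-g^*$, as a function of $(\e,z,x,\theta)$, belongs to $\Delta^\kappa\cP$, where $\kappa$ is an integer with $n\Delta_n^{2\kappa-\tau-1}\to0$.
\item[(c)] As $\Delta\to0$,
\[
\Delta^{-(\tau+1)}\diag(I,\Delta I)\,[\cF(\Delta)-\cF_f(\Delta)]\,\diag(I,\Delta I)\to\Omega .
\]
\end{itemize}
\end{theo}

In (b) one can use the Taylor polynomial of $g^*$ of degree $2\kappa-1$ in $\e$. It is explicit, because the conditional moments in (\ref{GH}) can be expanded by means of the generator. Adding functions to a base can only decrease $\cF-\cF_f$, so (c) gives an upper bound for every base that contains one satisfying Condition \ref{base}.

By (c), the loss of information on $\alpha$ is $O(\Delta^{\nu+1})$ in every model. No smaller number of functions achieves this.

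\begin{theo}\label{size}
For all $d\ge1$ and $\nu\ge2$ there is a model satisfying Condition \ref{model} in which
\[
\liminf_{\Delta\to0}\Delta^{-\nu}\tr[\cF(\Delta)-\cF_f(\Delta)]_{\alpha\alpha}>0
\]
for every square integrable base with $N<\binom{d+\nu}d-1$, even if the base depends on $\Delta$ and $x$.
\end{theo}

\begin{ex}
Let $X$, $\alpha$ and $\beta$ be scalar, and let $f=(y,\dots,y^N)^T$ and $j=0$. By Lemma \ref{score}(c),
\[
T^\alpha=\partial_x^N\frac{\partial_\alpha b}v,\qquad
T^\beta=-\tfrac12\,\partial_\beta\partial_y^{N+1}[\zeta(y)-\zeta(x)]^2\Big|_{y=x}.
\]
If $\partial_\alpha b/v$ is not a polynomial, then $\Omega\ne0$, so the rate in (\ref{optlimit}) is exact for every $N$. The fractions lost of $\cF_{\alpha\alpha}$ and $\cF_{\beta\beta}$ are
\[
\Delta^N\big(\Omega_{\alpha\alpha}/\cI_\alpha+o(1)\big)\qquad\text{and}\qquad
\Delta^{N-1}\big(\Omega_{\beta\beta}/\cI_\beta+o(1)\big).
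\]
For the quadratic estimating function, $T^\beta=\frac32\partial_x(\partial_\beta v/v^2)$. If $v$ is proportional to $\beta$, it loses the fraction $3\Delta\int(\partial_x\sqrt v)^2d\mu+o(\Delta)$ of the information on $\beta$. Adding the third moment reduces this to $O(\Delta^2)$.
\end{ex}

\begin{ex}
A base adapted to the model can do better. Let
\[
dX_t=-\alpha\phi'(X_t)\,dt+\sqrt\beta\,dW_t,\qquad \phi''(x)=2+\arctan x,\qquad\alpha,\beta>0,
\]
with a fixed starting point. The base $(y,y^2,\phi(y))$ has $\det V=1/(6+6x^2)$ and satisfies Condition \ref{base}. Since $\Psi_0=(-[\phi(y)-\phi(x)]/\beta,\ w^2/(2\beta^2))$, we may take $j=1$ and $\tau=5$. Hence $\hat\theta_n-\tilde\theta_n=O_P(\Delta_n^2/\sqrt n)$. For the base $(y,y^2,y^3)$ the exact order is $\Delta_n/\sqrt n$.
\end{ex}

\section{Proofs and lemmas}

We first study the transition density, then sums of functions in $\cP$, and then the maximum likelihood estimator. Let $\cS$ be the class of $F\in\cP$ such that $(1+|z|)^r|\partial F|\lesssim1$, uniformly in $z$, for every $r$ and every partial derivative $\partial$ of order $\ge0$. If $F\in\cP$ and $G\in\cS$, then $FG\in\cS$ and $\int FG\,dz\in\cP$.

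The first lemma is a standard application of Malliavin calculus. The scaling is that of Watanabe (1987), and the score is represented as a conditional expectation as in Gobet (2002).

\begin{lem}\label{density}
Under Condition \ref{model}, $q\in\cS$, $q>0$, $q_0$ is the $\mathcal N(0,v(x;\beta))$ density, and $\|\partial_\theta^aq/q\|_r\lesssim1$ for all $a$ and $r$.
\end{lem}

\begin{proof}
The function $q$ is the density of $Y_1$, where
\begin{equation}\label{scaled}
dY_t=\e\,b(x+\e Y_t;\theta)\,dt+\sigma(x+\e Y_t;\beta)\,dW_t,\qquad Y_0=0 .
\end{equation}
This equation also makes sense for $\e=0$, where $Y_1\sim\mathcal N(0,v(x;\beta))$. The first derivatives of its coefficients with respect to $Y$ are bounded, and all derivatives have polynomial growth in $(x,Y)$. Hence $Y_1$ is $C^\infty$ in $(\e,x,\theta)$ with values in the Malliavin--Sobolev space $\mathbb D^\infty$. Every Malliavin or parameter derivative of $Y$ solves a linear equation with bounded coefficients, whose forcing terms have polynomial growth in $x$, $Y$ and derivatives of lower order. By induction, using the inequalities of Burkholder and Gronwall, all Sobolev norms of $Y_1$ and of its parameter derivatives are $\lesssim1$.

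Let $\Xi_t$ be the Jacobian of the flow from time $t$ to time $1$. The Malliavin matrix of $Y_1$ is $\gamma=\int_0^1\Xi_tv(x+\e Y_t)\Xi_t^Tdt$. Matrix inversion is convex, so
\[
\gamma^{-1}\le\int_0^1\Xi_t^{-T}v^{-1}(x+\e Y_t)\,\Xi_t^{-1}dt .
\]
The moments of $\Xi_t^{-1}$ are bounded, so all moments of $\gamma^{-1}$ are $\lesssim1$.

We now use integration by parts (Nualart, 2006, Proposition 2.1.4). For $G\in\mathbb D^\infty$ and a multi-index $a$, there is a $G_a$ with $E[\partial^a\phi(Y_1)G]=E[\phi(Y_1)G_a]$ for all $\phi\in C_b^\infty$. Each moment of $G_a$ is bounded by a polynomial in finitely many Sobolev norms of $Y_1$ and $G$ and moments of $\gamma^{-1}$.

A derivative of $Ee^{i\xi\cdot Y_1}$ with respect to $(\xi,\e,x,\theta)$ is a finite sum of terms $\xi^aE[e^{i\xi\cdot Y_1}G]$, where $G$ is a polynomial in $Y_1$ and its parameter derivatives. It is therefore $\lesssim(1+|\xi|)^{-r}$ for every $r$. Fourier inversion gives $q\in\cS$. In the same way $\partial_\theta^aE\phi(Y_1)=E[\phi(Y_1)G]$ for a variable $G$ with all moments $\lesssim1$. Thus $\partial_\theta^aq=q\,E(G\,|\,Y_1=z)$, and Jensen's inequality gives the last claim.

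Finally, $p$ is a non-negative classical solution of the forward equation, which is locally uniformly parabolic. If it had a zero, the strong maximum principle would make it vanish at all earlier times. Hence $q>0$.
\end{proof}

Three consequences will be used. The measure $\mu$ has full support. Since $q_0$ does not depend on $\alpha$, we have $qs=D_\e^{-1}\partial_\theta q\in\cS$, and $\bar s=0$. By (\ref{scaled}),
\begin{equation}\label{moments}
\int zq\,dz\in\e b+\e^2\cP,\qquad\int zz^Tq\,dz\in v+\e\cP .
\end{equation}

\begin{proof}[Proof of Lemma \ref{score}]
(a) The claims hold for $k=0$. Let $k\ge1$ and suppose that they hold for smaller indices. Since $v(x)\nabla\ell_0=-z$, the coefficient of $\e^k$ in (\ref{forward}) gives
\begin{equation}\label{rec}
k\ell_k+z\cdot\nabla\ell_k-v(x):\nabla^2\ell_k=R_k .
\end{equation}
Let $v^{(i)}$, $\tilde b^{(i)}$ and $\tilde c^{(i)}$ be the Taylor terms at $x$ that are homogeneous of degree $i$ in $z$. Then $R_k$ is the sum of the terms
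\[
v^{(i)}:\nabla\ell_l\nabla\ell_{l'}^T\quad(i+l+l'=k),\qquad
v^{(k-l)}:\nabla^2\ell_l,\qquad2\tilde b^{(k-l-1)}\cdot\nabla\ell_l,\qquad2\tilde c^{(k-2)},
\]
with $l,l'<k$. All have the parity of $k$. Those of the first kind have degree at most $k+2$, and the others have degree at most $k$.

The operator in (\ref{rec}) maps $z^a$ to $(k+|a|)z^a$ plus terms of degree $|a|-2$. So (\ref{rec}) has a polynomial solution $P$ of the stated degree and parity, with coefficients in $\cP$. By induction, its part of degree $k+2$ involves only $v$. By parity, $\partial_\alpha P$ therefore has degree at most $k$.

It remains to show that $\ell_k=P$. From $q=e^\ell$ we see that $q_0\ell_k-q_k$ is $q_0$ times a polynomial in $\ell_1,\dots,\ell_{k-1}$. Hence $\phi=q_0(\ell_k-P)$ is a Schwartz function of $z$. It satisfies $k\phi-\operatorname{div}(z\phi)-v:\nabla^2\phi=0$, so its Fourier transform satisfies $(k+\xi\cdot\nabla+\xi^Tv\xi)\hat\phi=0$. Thus $t^ke^{t^2\xi^Tv\xi/2}\hat\phi(t\xi)$ is constant in $t>0$. Letting $t\to0$ gives $\hat\phi=0$.

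(b) Differentiating $\ell_0$ gives $s_0^\beta$. Since $\partial_{\alpha_i}R_1=2\partial_{\alpha_i}b^Tv^{-1}z$, equation (\ref{rec}) gives $s_0^\alpha$.

Fix an integer $L'\ge4r(L+1)$ and put $\delta=\partial_\theta(\ell-\sum_{k<L'}\e^k\ell_k)$. Then $q\delta\in\cS$, and its Taylor coefficients of order less than $L'$ vanish. So $q\delta\in\e^{L'}\cS$. The function $\phi=\partial_\theta^a(q\delta)/q$ therefore satisfies $\|\phi\|_1\lesssim\e^{L'}$. All its other norms are $\lesssim1$ by Lemma \ref{density}. By the Cauchy--Schwarz inequality, for any $t\ge1$,
\[
\|\phi\|_t^t\le\|\phi\|_1^{1/2}\,\|\phi\|_{2t-1}^{t-1/2}\lesssim\e^{L'/2}.
\]
Now $\partial_{\theta_i}\delta=\partial_{\theta_i}(q\delta)/q-\delta\,\partial_{\theta_i}q/q$. Taking $t=2r$ and using H\"older's inequality, we get $\|\partial_\theta^a\delta\|_r\lesssim\e^{L+1}$ for $|a|\le1$. This proves (b), because $s-\sum_{k<L}\e^ks_k-D_\e^{-1}\delta\in\e^L\cP$.

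(c) By (a), only non-negative even powers of $\e$ occur, and $\partial_\alpha\Phi_0=0$. This gives the series for the score. In the variables $(\Delta,w)$, the two lowest powers of $\Delta$ in (\ref{forward}) give
\begin{equation}\label{eik}
-2\Phi_0=\nabla\Phi_0^Tv\nabla\Phi_0,\qquad
2\nabla\Phi_0^T(v\nabla\Phi_1+\tilde b)+v:\nabla^2\Phi_0+d=0,
\end{equation}
with $v$ and $\tilde b$ evaluated at $x+w$. The series $\Phi_0$ starts with $-\frac12w^Tv^{-1}(x)w$, and $\Phi_1(0)=\ell_0(0)$. The equations determine the remaining terms recursively, since a new term of degree $i$ enters with the factor $2(i-1)$ in the first equation and $-2i$ in the second. For $d=1$, substitution shows that the stated functions solve (\ref{eik}).
\end{proof}

From now on $\e=\sqrt{\Delta_n}$ in sums over the data, and $\theta$ and $u$ are always linked by
\[
u=A_n(\theta-\theta_0)=\sqrt n\,D_\e(\theta-\theta_0).
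\]
The values $\hat u_n$ and $\tilde u_n$ correspond to $\hat\theta_n$ and $\tilde\theta_n$. Put $\theta_t=\theta_0+t(\theta-\theta_0)$, $Z_i=(X_{i\Delta_n}-X_{(i-1)\Delta_n})/\e$ and
\[
U_n(F;\theta)=\frac1{\sqrt n}\sum_{i=1}^nF(\e,Z_i,X_{(i-1)\Delta_n};\theta).
\]
Let $\xi_n(F;\theta)$ be the same sum with each term centred by its conditional mean under $P_{\theta_0}$, and let $\xi_n(F)=\xi_n(F;\theta_0)$. We use Sobolev's inequality in the form
\begin{equation}\label{sob}
\sup_Q|\phi|^r\le C\int_Q(|\phi|^r+|\nabla\phi|^r),\qquad r>d_\theta,
\end{equation}
where $Q\subset\R^{d_\theta}$ is a ball or a cube, and $C$ does not depend on its position.

\begin{lem}\label{sums}
Assume Condition \ref{model}, let $F\in\cP$, and let $K\subset\Theta$ be compact.
\begin{itemize}
\item[(a)] Uniformly on $K$, $\xi_n(F;\theta)$ and $\partial_\theta\xi_n(F;\theta)$ are $O_P(1)$, and $n^{-1/2}U_n(F;\theta)\to\av{F_0(\theta)}$ in probability.
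\item[(b)] If $\bar F=0$, then $\xi_n(F)\tod\mathcal N(0,\av{F_0F_0^T})$, and
\begin{equation}\label{rep}
U_n(F;\theta)=\xi_n(F;\theta)-J_n(F;\theta)\,u,
\end{equation}
where $J_n(F;\theta)$ converges in probability, uniformly on $K$, to the continuous function
\[
J(F;\theta)=\int_0^1\!\!\iint F_0(z,x;\theta)\,(q_0s_0^T)(z,x;\theta_t)\,dz\,\mu(dx)\,dt .
\]
\item[(c)] If $\bar F=0$, then uniformly for $u$ in bounded sets,
\[
U_n(F;\theta)=\xi_n(F)-\av{F_0s_0^T}u+o_P(1),\qquad
\partial_{u^T}U_n(F;\theta)=-\av{F_0s_0^T}+o_P(1).
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) By Burkholder's inequality, all moments of $\partial_\theta^a\xi_n(F;\theta)=\xi_n(\partial_\theta^aF;\theta)$ are bounded in $n$, locally uniformly in $\theta$. Cover $K$ by finitely many balls and apply (\ref{sob}) to get the first claim.

For the second claim we may now replace $F$ by its conditional mean, so assume that $F$ does not depend on $z$. We have $F-F_0\in\e\cP$, and $E_{\theta_0}|F_0(X_t)-F_0(X_{t'})|\le C\e$ for $|t-t'|\le\Delta_n$. So the average differs by $o_P(1)$ from $(n\Delta_n)^{-1}\int_0^{n\Delta_n}F_0(X_t;\theta)dt$. This converges by Condition \ref{model}(2) and truncation. The convergence is uniform, because the $\theta$-derivative of the average is bounded on compact sets by $Cn^{-1}\sum_i(1+|X_{(i-1)\Delta_n}|)^C=O_P(1)$.

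(b) By (a), the sum of the conditional covariances of the terms of $\xi_n(F)$ tends to $\av{F_0F_0^T}$. The sum of their fourth moments is $O(1/n)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the first claim. Since $\int F(\theta)q(\theta)dz=0$,
\[
\int F(\theta)q(\theta_0)\,dz=-\Big[\int_0^1\!\!\int F(\theta)\,(qs^T)(\theta_t)\,dz\,dt\Big]D_\e(\theta-\theta_0).
\]
The matrix in brackets belongs to $\cP$. Let $J_n(F;\theta)$ be its average over the sample, and apply (a).

(c) By (a), $\partial_\theta\xi_n$ and $\partial_\theta J_n$ are uniformly $O_P(1)$. Since $A_n^{-1}\to0$ and $J(F;\theta_0)=\av{F_0s_0^T}$, the claims follow from (\ref{rep}) and its derivative.
\end{proof}

Let $s^{[L]}$ be $\sum_{k<L}\e^ks_k$ minus its mean under $q$. This mean belongs to $\cP$ and is $O(\e^L)$ by Lemma \ref{score}(b), so it belongs to $\e^L\cP$. Hence $s^{[L]}\in\cP$ has mean zero, its first $L$ Taylor coefficients are $s_0,\dots,s_{L-1}$, and
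\begin{equation}\label{trunc}
\|\partial_\theta^a(s-s^{[L]})\|_r\lesssim\e^L,\qquad|a|\le1 .
\end{equation}
This bound controls the score at $\theta$ only under $P_\theta$. We pass to $P_{\theta_0}$ by working with roots of the likelihood ratio, following Ibragimov and Has'minskii (1981). Distant parameter values are excluded by the classical device of a test.

\begin{lem}\label{mle}
Under Condition \ref{model}, for every $L\ge2$,
\[
U_n(s^{[L]};\tilde\theta_n)=O_P(\e^{L-1}),\qquad\tilde u_n=\cI^{-1}\xi_n(s^{[L]})+o_P(1).
\]
\end{lem}

\begin{proof}
Let $\Lambda_n(u)=\mathcal L_n(\theta)/\mathcal L_n(\theta_0)$. Then $\partial_u\log\Lambda_n=U_n(s;\theta)$. Under $P_\theta$ this is a normalized sum of martingale differences. By Lemma \ref{score}(b) and Burkholder's inequality, all its $P_\theta$-moments are bounded in $n$, locally uniformly in $\theta$.

Fix $r>d_\theta$. Let $\mathcal E$ be an event and $\phi(u)$ a $C^1$ function, both determined by the data. Applying (\ref{sob}) to $\Lambda_n^{1/r}\phi$ and changing measure gives
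\begin{equation}\label{change}
E_{\theta_0}\Big[1_{\mathcal E}\sup_Q\Lambda_n|\phi|^r\Big]
\le C\int_QE_\theta\Big[1_{\mathcal E}\big\{|\phi|^r(1+|U_n(s;\theta)|^r)+|\partial_u\phi|^r\big\}\Big]du .
\end{equation}

\emph{Step 1: $\tilde u_n=O_P(1)$.} Let $K$ be the set over which $\mathcal L_n$ is maximized, and let $K'\subset\Theta$ be a compact convex neighbourhood of $K$. Define
\[
\mathbf b=\int_0^1\partial_{\alpha^T}b(x;\theta_t)\,dt,\qquad
\mathbf v=\int_0^1\partial_{\beta^T}\operatorname{vec}v(x;\beta_t)\,dt .
\]
Let $\chi=F-\bar F$, where $F=(\mathbf b^Tz,\ \mathbf v^T\operatorname{vec}(zz^T))$. The formula for $s_0$ gives $\int q_0s_0\,dz=0$ and
\[
\int z\,q_0s_0^Tdz=(\partial_{\alpha^T}b,\ 0),\qquad
\int\operatorname{vec}(zz^T)\,q_0s_0^Tdz=(0,\ \partial_{\beta^T}\operatorname{vec}v).
\]
Hence $J(\chi;\theta)=\diag(\int\mathbf b^T\mathbf b\,d\mu,\int\mathbf v^T\mathbf v\,d\mu)$. It follows that $u^TJ(\chi;\theta)u=n\Delta_n\varphi_1+n\varphi_2$, where
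\[
\varphi_1=\int|\mathbf b\,(\alpha-\alpha_0)|^2d\mu,\qquad\varphi_2=\int|v(x;\beta)-v(x;\beta_0)|^2d\mu .
\]
There is a $c_0>0$ such that on $K'$
\[
\varphi_2\ge4c_0|\beta-\beta_0|^2,\qquad\varphi_1+\varphi_2\ge4c_0|\theta-\theta_0|^2 .
\]
Near $\beta_0$ and $\theta_0$, respectively, this holds because invertibility of $\cI$ makes $J(\chi;\theta_0)$ positive definite. Elsewhere it follows from compactness and identifiability. Indeed, $\varphi_2=0$ forces $\beta=\beta_0$, and then $\mathbf b\,(\alpha-\alpha_0)=b(x;\theta)-b(x;\theta_0)$. As $\Delta_n\le1$, we conclude that
\[
u^TJ(\chi;\theta)u\ge\tfrac12\big[n\Delta_n(\varphi_1+\varphi_2)+n\varphi_2\big]\ge2c_0|u|^2 .
\]
By (\ref{rep}), $|U_n(\chi;\theta)|\ge(2c_0-o_P(1))|u|-O_P(1)$ uniformly on $K'$. Given $\delta>0$, we can therefore choose $R_0$ so that the event
\[
\mathcal E_n=\{|U_n(\chi;\theta)|\ge c_0|u|\text{ for all }\theta\in K'\text{ with }|u|\ge R_0\}
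\]
has $P_{\theta_0}$-probability at least $1-\delta$ for large $n$.

All $P_\theta$-moments of $U_n(\chi;\theta)$ are bounded, because $\bar\chi=0$. Markov's inequality gives $P_\theta(\mathcal E_n)\le C|u|^{-2d_\theta-2}$ for $\theta\in K'$ and $|u|\ge R_0$. Let $R>R_0+\sqrt{d_\theta}$, and consider the unit lattice cubes that meet $\{u:\theta\in K,\ |u|\ge R\}$. For large $n$ they correspond to subsets of $K'$. Apply (\ref{change}) with $\phi=1$ to each cube, use the Cauchy--Schwarz inequality, and sum. Since $\Lambda_n(\tilde u_n)\ge1$,
\[
P_{\theta_0}(\mathcal E_n,\ |\tilde u_n|\ge R)\le C\int_{|u|\ge R-\sqrt{d_\theta}}|u|^{-d_\theta-1}du .
\]
The right hand side tends to zero as $R\to\infty$.

\emph{Step 2: the remainder of the score.} Let $Q=\{|u|\le R\}$ and $\phi(u)=U_n(s-s^{[L]};\theta)$. Under $P_\theta$ the terms of $\phi$ are martingale differences, so (\ref{trunc}) and Burkholder's inequality give $E_\theta|\phi|^{2r}\le C\e^{2rL}$. For the derivative, the triangle inequality suffices:
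\[
(E_\theta|\partial_u\phi|^r)^{1/r}\le C\sqrt n\,\e^L\,|A_n^{-1}|\le C\e^{L-1}.
\]
Put $Y=\Lambda_n^{1/r}$. By (\ref{change}), $\gamma_n=\sup_QY|\phi|=O_P(\e^{L-1})$.

By Lemma \ref{sums}(c), $c_n=\sup_Q|U_n(s^{[L]};\theta)|=O_P(1)$. We have $Y(0)=1$ and $|\partial_uY|\le c_nY+\gamma_n$ on $Q$. Gronwall's inequality along rays gives $\inf_QY\ge e^{-c_nR}-\gamma_nR$. Since $\gamma_n=o_P(1)$, it follows that $\sup_Q1/Y=O_P(1)$, and hence $\sup_Q|\phi|=O_P(\e^{L-1})$.

If $\tilde u_n\in Q$ and $n$ is large, then $\tilde\theta_n$ is an interior point of $K$, so $U_n(s;\tilde\theta_n)=0$. With Step 1 this proves the first claim. The second follows from Lemma \ref{sums}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The sampling condition implies $\lambda>m$. So $\psi^c=\psi-\e^\lambda h$ has mean zero and the same Taylor coefficients as $\psi$ up to order $m$. Let $B_n(\theta)=\e^\lambda U_n(h;\theta)$. By Lemma \ref{sums}(a), uniformly on compact sets,
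\[
\e^{-m}B_n(\theta)=c\av{h_0(\theta)}+o_P(1),\qquad\partial_\theta B_n(\theta)=O_P(1).
\]
The zeros of $G_n$ are those of
\begin{equation}\label{root}
U_n(\psi;\theta)=\xi_n(\psi^c;\theta)+B_n(\theta)-J_n(\psi^c;\theta)\,u .
\end{equation}
The map $u\mapsto u+J^{-1}U_n(\psi;\theta)$ is $O_P(1)$ at $u=0$, and its derivative is $o_P(1)$ uniformly on bounded sets. If first $R$ and then $n$ is taken large, it is therefore a contraction of $\{|u|\le R\}$ into itself with probability arbitrarily close to one. The ball then contains exactly one zero. A measurably chosen zero with smallest $|u|$ is thus consistent. For any consistent $G_n$-estimator, $J_n(\psi^c;\hat\theta_n)\to J$, so (\ref{root}) gives $\hat u_n=O_P(1)$. This also proves uniqueness.

We next show that, with $L=m+2$,
\begin{equation}\label{lin}
\e^{-m}J(\hat u_n-\tilde u_n)=\xi_n(F)-\av{\delta_ms_0^T}\cI^{-1}\xi_n(s^{[L]})+c\av{h_0}+o_P(1)
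\end{equation}
for some $F\in\cP$ with $\bar F=0$ and $F_0=\delta_m$.

If $m=0$, take $F=\psi^c$. By (\ref{root}), $J\hat u_n=\xi_n(F)+c\av{h_0}+o_P(1)$. Since $J=\av{\delta_0s_0^T}$, (\ref{lin}) follows from Lemma \ref{mle}.

Let $m\ge1$. For each $\theta$, the coordinates of $s_0$ are linearly independent functions of $(z,x)$. So the values of $s_0$ at $d_\theta$ suitable points form a matrix that is invertible in a neighbourhood of this $\theta$. Evaluating $M_ks_0=\psi_k-\sum_{j<k}M_js_{k-j}$ at these points shows, by induction, that the $M_k$ are unique and $C^\infty$. Also $M_0(\theta_0)\cI=J$. Put
\[
M(\e,\theta)=\sum_{j<m}\e^jM_j(\theta),\qquad F=\e^{-m}(\psi^c-Ms^{[L]}).
\]
By $E_m$ we have $F\in\cP$, and clearly $\bar F=0$ and $F_0=\delta_m$. The estimating equation becomes
\[
0=M(\e,\hat\theta_n)\,U_n(s^{[L]};\hat\theta_n)+\e^mU_n(F;\hat\theta_n)+B_n(\hat\theta_n).
\]
Integrate the derivative in Lemma \ref{sums}(c) along the segment from $\tilde u_n$ to $\hat u_n$ and use Lemma \ref{mle}. This gives
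\[
U_n(s^{[L]};\hat\theta_n)=-(\cI+o_P(1))(\hat u_n-\tilde u_n)+O_P(\e^{m+1}).
\]
Applying Lemma \ref{sums}(c) to $F$ as well, we obtain
\[
(J+o_P(1))\,\e^{-m}(\hat u_n-\tilde u_n)=\xi_n(F)-\av{\delta_ms_0^T}\hat u_n+c\av{h_0}+o_P(1).
\]
The right hand side is $O_P(1)$. Hence $\hat u_n=\tilde u_n+o_P(1)$, and (\ref{lin}) follows from Lemma \ref{mle}.

Finally, apply Lemma \ref{sums}(b) to the stacked function $(s^{[L]},F)$. Since $\av{\rho_ms_0^T}=0$, (\ref{lin}) and Lemma \ref{mle} give (\ref{limit}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
Theorem \ref{main} shows that (i) implies (ii), and (ii) trivially implies (iii). Assume (iii), and suppose that $E_k$ holds for some $k<m$. Theorem \ref{main}, applied with $k$ and $c=0$, gives $\av{\rho_k\rho_k^T}=0$ for every $\theta_0$. By continuity and full support, $\rho_k$ vanishes identically. Then $E_{k+1}$ holds with $M_k(\theta_0)=\av{\delta_ks_0^T}\cI^{-1}$. As $E_0$ is empty, (i) follows by induction.

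Now let $g$ be smooth, and assume (i). The matrix $M_0$ is invertible. Inverting the power series $M$ gives $C^\infty$ matrices $\tilde M_j(\theta)$ with
\[
s_k=\sum_{j\le k}\tilde M_j\psi_{k-j},\qquad k<m .
\]
They are unique, because invertibility of $J$ makes the coordinates of $\psi_0$ linearly independent. Let $\Sigma=\diag(-I,I)$. Smoothness of $g$ gives $\psi_k(-z)=(-1)^k\Sigma\psi_k(z)$, and $s_k$ has the same symmetry by Lemma \ref{score}(a). By uniqueness, $\tilde M_j=(-1)^j\Sigma\tilde M_j\Sigma$. So the diagonal blocks of $\tilde M=\sum_{j<m}\e^j\tilde M_j$ are even in $\e$, and the other blocks are odd.

It follows that $B=H_\e\tilde MH_\e^{-1}$ is a polynomial in $\Delta$. At $\Delta=0$ it is block triangular with the invertible diagonal blocks of $\tilde M_0$. The first $m$ Taylor coefficients of $H_\e^{-1}Bg=\tilde M\psi$ are $s_0,\dots,s_{m-1}$. Since $\Delta^jw^a=\e^{|a|+2j}z^a$, Lemma \ref{score}(c) gives (\ref{jets}).

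Conversely, assume (iv), and put $\tilde M=H_\e^{-1}BH_\e$ and $\tilde\psi=\tilde M\psi$. By (\ref{jets}), $Bg$ satisfies (\ref{jac}), so $\tilde\psi\in\cP$. The coefficient of $\e^{-1}$ in $\tilde\psi^\beta$ is $B_{\beta\alpha}(0,\theta)\psi_0^\alpha$, so $B_{\beta\alpha}(0,\theta)=0$. Hence $\tilde M$ is a polynomial in $\e$ that is invertible at $\e=0$. By (\ref{jets}), $\tilde\psi_k-s_k$ does not depend on $z$ for $k<m$. If one of these differences were non-zero, the first such would be the leading coefficient of the mean of $\tilde\psi-s^{[m]}$. But this mean is $O(\e^\lambda)$, and $\lambda>m$. So $\tilde\psi_k=s_k$ for $k<m$, and inverting $\tilde M$ gives $E_m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{noside}]
In this proof the setting is that of S\o rensen (2024), and $S$, $W_1$ and $W_2$ have the meaning given there. Put $U^\alpha=G_n^\alpha/\sqrt{n\Delta_n}$ and $U^\beta=G_n^\beta/(\Delta_n\sqrt n)$. The following facts are proved in that paper without (\ref{side}).
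\begin{itemize}
\item $\hat\theta_n$ exists, is unique, and satisfies $\sqrt{n\Delta_n}(\hat\theta_n-\theta_0)=O_P(1)$ (Theorem 3.1).
\item $(n\Delta_n)^{-1}\partial_{\theta^T}G_n$ converges uniformly on compact sets to a continuous limit, equal to $-S$ at $\theta_0$ (Lemma 5.5).
\item $(U^\alpha,U^\beta)(\theta_0)\tod\mathcal N(0,\diag(W_1,W_2))$, and the normalized sums of squares of $g$ converge uniformly on compact sets (Lemma 5.6).
\end{itemize}
Only the limit distribution remains to be shown. By (\ref{jac}), the expansion in the proof of that Lemma 5.5 reduces to
\[
E_{\theta_0}\big(\partial_\alpha g^\beta(\Delta,X_\Delta,x;\theta)\,|\,X_0=x\big)
=\tfrac12\Delta\,[v(x;\beta_0)-v(x;\beta)]\,\partial_\alpha\partial_y^2g^\beta(0,x,x;\theta)+O(\Delta^2),
\]
with a remainder of polynomial growth in $x$. The first term vanishes on the line $\beta=\beta_0$. Also by (\ref{jac}), $|\partial_\alpha g^\beta|$ is at most $\Delta+(y-x)^2$ times a function of polynomial growth, so its conditional second moment is $O(\Delta^2)$. Splitting the sum into a martingale and conditional means gives, for $\alpha$ near $\alpha_0$,
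\[
E_{\theta_0}|\partial_\alpha U^\beta(\alpha,\beta_0)|\le C(1+\sqrt n\,\Delta_n).
\]
The integral of this bound over $|\alpha-\alpha_0|\le R/\sqrt{n\Delta_n}$ tends to zero for every $R$. Hence $U^\beta(\hat\alpha_n,\beta_0)=U^\beta(\theta_0)+o_P(1)$. The mean value theorem in $\beta$ now yields
\[
(S_{22}+o_P(1))\sqrt n\,(\hat\beta_n-\beta_0)=U^\beta(\theta_0)+o_P(1).
\]
In particular $\sqrt{n\Delta_n}(\hat\beta_n-\beta_0)=o_P(1)$. The equation $U^\alpha(\hat\theta_n)=0$ then gives
\[
(S_{11}+o_P(1))\sqrt{n\Delta_n}\,(\hat\alpha_n-\alpha_0)=U^\alpha(\theta_0)+o_P(1).
\]
The limit is $\mathcal N(0,\diag(W_1/S_{11}^2,W_2/S_{22}^2))$, as required.
\end{proof}

For Section 4 we need to know that projection onto the base preserves $\cP$. Let $\Pi$ be the orthogonal projection in $L^2(q\,dz)$ onto the span of $1$ and the functions $f_i(x+\e z;\theta)$. It acts coordinatewise.

\begin{lem}\label{proj}
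Under Conditions \ref{model} and \ref{base}, $\Pi$ maps $\cP$ into $\cP$, and $(\Pi F)_0$ is the projection of $F_0$ in $L^2(q_0\,dz)$ onto the polynomials of degree at most $\nu$. Moreover, $\Pi(s-s^{[L]})\in\e^L\cP$.
\end{lem}

\begin{proof}
The functions $\eta_a=\e^{-|a|}e_a(\e z)$ belong to $\cP$ and equal $z^a$ at $\e=0$. Let $\Gamma\in\cP$ be their covariance matrix under $q$. Then
\begin{equation}\label{Pi}
\Pi F=\bar F+\Big[\int F(\eta-\bar\eta)^Tq\,dz\Big]\Gamma^{-1}(\eta-\bar\eta).
\end{equation}
For $F=s-s^{[L]}$ we have $\bar F=0$. The bracket is then in $\cP$ because $qs\in\cS$, and it is $O(\e^L)$ by (\ref{trunc}). So all claims follow from (\ref{Pi}) once $\Gamma^{-1}\in\cP$. For this it suffices to show that $|\Gamma^{-1}|\lesssim1$.

Let $\theta$ range over a compact set, and let $\omega(x)=C(1+|x|)^C$ with $C\ge1$ sufficiently large. The matrix $\Gamma_0$ is the covariance of the monomials under $\mathcal N(0,v)$. The substitution $z\mapsto v^{1/2}z$ and the bounds on $v$ and $v^{-1}$ give $|\Gamma_0^{-1}|\lesssim1$. Since $|\Gamma-\Gamma_0|\lesssim\e$, we have $\Gamma\ge I/\omega(x)$ when $\Delta\le1/\omega(x)$.

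For larger $\Delta$, consider
\[
\Sigma_\Delta(x)=\Cov_\theta(f(X_\Delta)\,|\,X_0=x)=V\diag(\e^{|a|})\,\Gamma\,\diag(\e^{|a|})V^T .
\]
After enlarging $C$, we have $\Sigma_\Delta(x)\ge\Delta^\nu I/\omega(x)$ for $\Delta\le1/\omega(x)$. By Markov's inequality there is an $\omega_1$ of the same form as $\omega$ such that
\[
P_\theta(\omega(X_t)\le\omega_1(x)\,|\,X_0=x)\ge\tfrac12,\qquad t\le1 .
\]
For any $\Delta\le1$, put $\delta=\Delta/\omega_1(x)$ and condition on $X_{\Delta-\delta}$. This gives
\[
\Sigma_\Delta(x)\ge E_\theta(\Sigma_\delta(X_{\Delta-\delta})\,|\,X_0=x)\ge\tfrac12\Delta^\nu\omega_1(x)^{-\nu-1}I .
\]
For $\Delta>1/\omega(x)$ it follows that $|\Gamma^{-1}|\le|V|^2|\Sigma_\Delta^{-1}|\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
Put $L=\tau+2$. By (\ref{GH}), $\psi^*=H_\e^{-1}g^*=\Pi s$. It has mean zero, and it belongs to $\cP$ by Lemma \ref{proj}.

\emph{Step 1: the residual.} By Lemma \ref{score}(c),
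\[
H_\e\sum_{k<L}\e^ks_k=\sum_i\Delta^iP_i(\e z),
\]
where the sum is finite and $P_i$ is a polynomial agreeing with $\Psi_i$ up to degree $L-2i$. The function $(P_i-\cR P_i)(\e z)$ lies in the range of $\Pi$. Hence
\[
(1-\Pi)H_\e s^{[L]}=(1-\Pi)\sum_i\Delta^i(\cR P_i)(\e z).
\]
For $i\le j$ we have $L-2i\ge\nu+2$, so the Taylor series of $\cR P_i$ agrees with $\cR\Psi_i$ up to degree $L-2i$. The terms with $i<j$ therefore belong to $\e^{L+1}\cP$. The terms with $i>j$ belong to $\e^{2i+\nu+1}\cP\subseteq\e^{\tau+3}\cP$. The term with $i=j$ is $\e^{\tau+1}Tz^{\otimes(\nu+1)}/(\nu+1)!$ modulo $\e^{\tau+2}\cP$. By Lemma \ref{proj},
\begin{equation}\label{resid}
H_\e(s^{[L]}-\psi^*)=\e^{\tau+1}F,\qquad F\in\cP,\quad\bar F=0,
\end{equation}
where $F_0$ is the component of $Tz^{\otimes(\nu+1)}/(\nu+1)!$ that is orthogonal, under $\mathcal N(0,v)$, to all polynomials of degree at most $\nu$. This is a Hermite polynomial, and its covariance matrix is $Tv^{\otimes(\nu+1)}T^T/(\nu+1)!$. Since $s_0$ has degree at most $2\le\nu$,
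\begin{equation}\label{orth}
\av{F_0F_0^T}=\Omega,\qquad\av{F_0s_0^T}=0 .
\end{equation}
By (\ref{resid}), $\psi^*-s^{[L]}\in\e^{\tau-1}\cP$. So $E_{\tau-1}$ holds, and Condition \ref{ef} holds with $J=\cI$.

By orthogonality, the left hand side in (c) is the second moment matrix of $\e^{-\tau-1}H_\e(s-\psi^*)$ under $q\,dz\,\mu(dx)$. By (\ref{trunc}) and (\ref{resid}), this function differs from $F$ by $o(1)$ in $L^2$. This proves (c).

\emph{Step 2: the derivative.} We show that, uniformly for bounded $u$,
\begin{equation}\label{S}
A_n^{-1}\partial_{\theta^T}U_n(s^{[L]};\theta)=-S+o_P(1).
\end{equation}
The left hand side equals $D_\e^{-1}(\partial_{u^T}U_n)D_\e$. So Lemma \ref{sums}(c) settles all blocks except the $\alpha\beta$-block.

Let $G=\partial_{\beta^T}(s^{[L]})^\alpha$. Since $G_0$ is linear in $z$, the function $\tilde G=\e^{-1}\int G(\theta)q(\theta_0)dz$ belongs to $\cP$. The remaining block equals
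\[
(n\Delta_n)^{-1/2}\xi_n(G;\theta)+n^{-1/2}U_n(\tilde G;\theta)=\av{\tilde G_0}+o_P(1),
\]
by Lemma \ref{sums}(a). Differentiating $\int s^{[L]}q\,dz=0$ shows that, at $\theta_0$,
\[
\tilde G=-\e^{-1}\int(s^{[L]})^\alpha\,\partial_{\beta^T}q\,dz .
\]
We have $s_0^{\alpha_i}=\nabla\Psi_0^{\alpha_i}(0)\cdot z$, and $s_1^{\alpha_i}=\frac12\nabla^2\Psi_0^{\alpha_i}(0):zz^T$ plus a term free of $z$. Now (\ref{moments}) and $\int\partial_\beta q\,dz=0$ give $\av{\tilde G_0}=-\mathcal C$. This proves (\ref{S}).

\emph{Step 3: the estimator.} By Theorem \ref{main}, $\hat u_n=O_P(1)$. The estimating equation, (\ref{resid}), (\ref{orth}) and Lemma \ref{sums}(c) give
\begin{equation}\label{last}
H_\e U_n(s^{[L]};\hat\theta_n)=\e^{\tau+1}\big(\xi_n(F)+o_P(1)\big).
\end{equation}
By Lemma \ref{mle}, $H_\e U_n(s^{[L]};\tilde\theta_n)=O_P(\e^{\tau+2})$. Subtract the two, and use $H_\e=\sqrt n\,\Delta_nA_n^{-1}$ and (\ref{S}). The result is
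\[
-(S+o_P(1))\,\sqrt n\,\e^{1-\tau}(\hat\theta_n-\tilde\theta_n)=\xi_n(F)+o_P(1).
\]
Part (a) follows from (\ref{orth}), Lemma \ref{mle} and Lemma \ref{sums}(b) applied to $(s^{[L]},F)$.

In (b), the sampling condition implies $2\kappa>\tau+1\ge3$. We have $H_\e^{-1}g-\psi^*\in\e^{2\kappa-2}\cP$, so Condition \ref{ef} holds with $\lambda=2\kappa-2$, and $n\Delta_n^\lambda\to0$. Theorem \ref{main} with $m=0$ again gives $\hat u_n=O_P(1)$. The right hand side of (\ref{last}) changes by $O_P(\sqrt n\,\Delta_n^\kappa)=o_P(\e^{\tau+1})$, so the conclusion is the same.
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
For $1\le|a|\le\nu$, choose $\phi_a\in C_c^\infty(\R^d)$ equal to $x^a$ for $|x|\le2$. Consider the model
\[
b=-x+\sum_a\alpha_a\nabla\phi_a,\qquad\sigma=\sqrt\beta\,I,\qquad\beta>0,\qquad X_0=0 .
\]
The drift equals $-x$ outside a compact set, and the $\nabla\phi_a$ are linearly independent, so Condition \ref{model} holds. Write $b=\nabla\phi$. The equations (\ref{eik}) are solved by
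\[
\Phi_0=-|w|^2/(2\beta),\qquad\Phi_1=[\phi(x+w)-\phi(x)]/\beta-\tfrac d2\log(2\pi\beta).
\]
For $|x|\le1$ this gives $\Psi_0^{\alpha_a}=[(x+w)^a-x^a]/\beta$.

The following estimates are uniform for $|x|\le1$. By Lemma \ref{score}, $\partial_\alpha\log p$ differs by $O(\e^{\nu+1})$ in $L^2(q\,dz)$ from a polynomial in $w$ of degree at most $\nu$. As $\Delta\to0$, the square matrix of its non-constant coefficients tends to a bounded triangular matrix with diagonal entries $1/\beta$. The covariance matrix of $(z^a)_{1\le|a|\le\nu}$ has a positive definite limit, and $w^a=\e^{|a|}z^a$. So there is a $c_0>0$ such that, for small $\Delta$,
\[
\|t^T\partial_\alpha\log p\|_2^2\ge c_0\Delta^\nu\qquad\text{for all unit vectors }t .
\]
The score has mean zero, so its projection lies in the span of the $N$ centred base functions. Since $N<\dim\alpha$, for each $(x,\Delta)$ there is a unit vector $t$ with $\Pi(t^T\partial_\alpha\log p)=0$. Hence $\|(1-\Pi)\partial_\alpha\log p\|_2^2\ge c_0\Delta^\nu$. Integrating over $\{|x|\le1\}$, which has positive $\mu$-measure, completes the proof.
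\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip4pt

A\"\i t-Sahalia, Y. (2002). Maximum likelihood estimation of discretely sampled diffusions: a closed-form approximation approach. \emph{Econometrica} 70, 223--262.

A\"\i t-Sahalia, Y. (2008). Closed-form likelihood expansions for multivariate diffusions. \emph{Ann. Statist.} 36, 906--937.

A\"\i t-Sahalia, Y. and Mykland, P. A. (2004). Estimators of diffusions with randomly spaced discrete observations: a general theory. \emph{Ann. Statist.} 32, 2186--2222.

Chang, J. and Chen, S. X. (2011). On the approximate maximum likelihood estimation for diffusion processes. \emph{Ann. Statist.} 39, 2820--2851.

Dacunha-Castelle, D. and Florens-Zmirou, D. (1986). Estimation of the coefficients of a diffusion from discrete observations. \emph{Stochastics} 19, 263--284.

Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 711--737.

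Godambe, V. P. and Heyde, C. C. (1987). Quasi-likelihood and optimal estimation. \emph{Int. Statist. Rev.} 55, 231--244.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Heyde, C. C. (1997). \emph{Quasi-Likelihood and Its Application}. Springer.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Jacobsen, M. (2001). Discretely observed diffusions: classes of estimating functions and small $\Delta$-optimality. \emph{Scand. J. Statist.} 28, 123--149.

Jacobsen, M. (2002). Optimality and small $\Delta$-optimality of martingale estimating functions. \emph{Bernoulli} 8, 643--668.

Li, C. (2013). Maximum-likelihood estimation for diffusion processes via closed-form density expansions. \emph{Ann. Statist.} 41, 1350--1380.

Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

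Ning, B. and Shimizu, Y. (2026). Local asymptotic normality for CKLS drift parameters under high-frequency sampling. arXiv:2612.12611.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

Robinson, P. M. (1988). The stochastic difference between econometric statistics. \emph{Econometrica} 56, 531--548.

S\o rensen, M. (2024). Efficient estimation for ergodic diffusion processes sampled at high frequency. arXiv:2401.04689.

Watanabe, S. (1987). Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. \emph{Ann. Probab.} 15, 1--39.

\endgroup
\end{document}
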